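# How much density smoothness does the binary choice model need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the median-restricted binary choice model, the smoothed maximum score rate $n^{-s/(2s+1)}$ is derived assuming that the conditional density of the index has $s-1$ derivatives. We find how much density smoothness this rate requires. There are $d\ge2$ continuous regressors with bounded density, and the choice probability is Hölder of order $s>1$ in all of them, with positive slope at the threshold. The conditional density is positive near the threshold and Hölder of order $\gamma>0$ in the index only. The rate is attainable if $\gamma>\gamma^*$, and every estimator misses it by a power of $n$ if $\gamma<\gamma^*$, where

$$\gamma^*=(s-1)\max\Big\{0,\ \frac{d-2s-1}{d+2},\ \frac{d-2s-2}{d-1}\Big\}.$$

We determine the minimax exponent for all $\gamma\ge\min\{2\gamma^*/5,\ (s-1)/(d+2)\}$. One estimator attains it given only upper bounds on $s$, $\gamma$ and the model constants. For smaller $\gamma$ we locate the exponent to within $(s-1)/(3d(d-1))$.

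JEL codes C14, C25

Key words: binary choice, unknown smoothness, minimax rate, adaptive estimation

## 1 Introduction

Kotlyarova and Zinde-Walsh (2006) argued that densities of economic variables need not be as smooth as kernel methods assume. They sought the best available rate when density smoothness is unknown, with the binary choice model as their leading example. Their proposal, developed further in Kotlyarova, Schafgans and Zinde-Walsh (2016), is to combine estimators linearly across kernels and bandwidths. It leaves open what the best available rate is.

The maximum score estimator of Manski (1985) converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). The smoothed maximum score (SMS) estimator attains the optimal rate $n^{-s/(2s+1)}$ if, along the index, the choice probability has $s$ derivatives and the conditional density has $s-1$ (Horowitz, 1992, 1993). Feng, Ning and Zhao (2022) give an adaptive version. With density smoothness $\gamma<s-1$, the usual bias calculation gives only the exponent $(1+\gamma)/(3+2\gamma)$.

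Two-stage methods assume, as we do but Horowitz does not, that the choice probability is smooth in all the regressors. Gao and Xu (2022) obtain $n^{-2/5}$ for $s=2$, $d<4$ and uniform regressors. Chen, Gao and Wen (2025) obtain $n^{-s/(2s+1)}$ for $d<s$ with a density bounded above and below.

We treat every $s>1$ and $d\ge2$. The critical density smoothness is the number $\gamma^*$ above, which is always less than $s-1$. For example, with six regressors $n^{-2/5}$ is attainable for any $\gamma>1/8$ and for no $\gamma<1/8$. Below $\gamma^*$ two new minimax rates appear. Outside a short interval of $\gamma$ near zero, we prove that they are exact up to a factor $n^{o(1)}$ and attainable without knowing $s$ or $\gamma$.

Our estimator subtracts an estimate of the choice probability inside the SMS score. Near the threshold this requires only a slope, whose error is multiplied by the small value of the index. The slope estimate can therefore have a diverging variance. We use that freedom to reduce its bias, working in cells so small that most are empty.

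Trading variance for bias in this way follows Robins et al. (2008), and the pairing of scales is borrowed from multilevel Monte Carlo (Giles, 2008). The lower bound uses mixtures over cells as in Robins et al. (2009), a design with gaps as in Kennedy et al. (2024), and Poisson sampling with reweighted priors as in Aronow and Lopatto (2026).

## 2 Limits on the convergence rate

### 2.1 Notation and assumptions

We observe $n$ independent copies of $(y,x,w)$, where $x$ is scalar, $w\in[0,1]^m$ and $m=d-1\ge1$. With $\tilde w=(1,w')'$ and $z=x+\tilde w'\beta$,

$$y=\begin{cases}1&\text{if }z+u>0;\\-1&\text{otherwise,}\end{cases}\qquad \operatorname{med}(u\mid x,w)=0.$$

The Hölder norm $\|\cdot\|_\alpha$ is the maximum of the sup norms of the derivatives up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Fix $L\ge10$.

**Assumption 1.** $|\beta|\le1$, and $w$ has a density bounded by $L$.

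**Assumption 2.** For each $w$, the conditional density $f(z|w)$ is bounded by $L$. On $[-1,1]$ it satisfies $f(\cdot|w)\ge1/L$ and $\|f(\cdot|w)\|_\gamma\le L$.

**Assumption 3.** The function $\eta(z,w)=E(y|z,w)$ satisfies $\eta(z,w)\operatorname{sgn}z\ge\min(|z|,1)/L$. On $[-1,1]\times[0,1]^m$ it satisfies $\|\eta\|_s\le L$.

Neither density needs to be continuous in $w$. For $s>1$ and $\gamma>0$, denote this class by $\mathcal P(s,\gamma)$ and put

$$\mathcal R_n=\inf_{\hat\beta}\sup_{\mathcal P(s,\gamma)}\big(E|\hat\beta-\beta|^2\big)^{1/2}.$$

Estimators may be randomized. Constants $c,C>0$ and all order symbols are uniform over the class.

Write $a=s-1$. The slope $g(z,w)=\eta(z,w)/z=\int_0^1\partial_z\eta(tz,w)\,dt$ satisfies $\|g\|_a\le C$ and $g\ge1/L$ for $|z|\le1$.

Let $\kappa=\min\{1,(d+2)\gamma/a\}$ and define

$$\rho_0=\frac{s}{2s+1},\qquad \rho_1=\frac{(d+2)(1+\gamma)+3a}{(d+2)(3+2\gamma)+4a},$$

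$$\rho_2=\frac{1+\gamma+a/(d-1)}{3+2\gamma},\qquad \rho_3=\frac{1+\gamma+a/(d-\kappa)}{3+2\gamma}.$$

For $i=0,1,2,3$, the bandwidth $h=n^{2\rho_i-1}$ makes $(nh)^{-1/2}=n^{-\rho_i}$ equal, respectively, to

$$h^s,\qquad h^{1+\gamma}(h^2/n)^{a/(d+2)},\qquad h^{1+\gamma}n^{-a/(d-1)},\qquad h^{1+\gamma}n^{-a/(d-\kappa)}.\tag{1}$$

Set

$$\rho=\min(\rho_0,\rho_1,\rho_2),\qquad \rho'=\min(\rho_0,\rho_1,\rho_3),\qquad \gamma_0=\frac a{d+2}\min\Big\{1,\tfrac25(d-2s-1)_+\Big\}.$$

Direct calculation gives four comparisons:

- $\rho_1-\rho_0$ has the sign of $\gamma-a(d-2s-1)/(d+2)$.
- $\rho_2-\rho_0$ has the sign of $\gamma-a(d-2s-2)/(d-1)$.
- $\rho_3-\rho_1$ has the sign of $\kappa(5+2\gamma)+4\gamma-2(d-2s-1)$.
- $0\le\rho_2-\rho_3\le a/(3d(d-1))$, and $\rho_3=\rho_2$ if $\kappa=1$.

Thus $\rho<\rho_0$ exactly when $\gamma<\gamma^*$. Also $\gamma_0\le\min\{2\gamma^*/5,\ a/(d+2)\}$, and

$$\gamma\ge\gamma_0\quad\Longrightarrow\quad\rho_3\ge\min(\rho_1,\rho_2)\ \text{ and }\ \rho'=\rho.\tag{2}$$

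### 2.2 Lower bound for an arbitrary estimator

We hide a shift of the intercept behind local changes of slope that are correlated with local changes of density. The first lemma reduces this to an interpolation problem.

Fix an integer $D$. Let $\ell\le R\le1$ depend on $n$, with $1/\ell$ an integer. Let $\mathcal Q$ be the space of functions on $\mathbb R$ that vanish outside $[-R,R]$ and have finite norm $\|\cdot\|_\gamma$. A *configuration* is a list $x_1,\dots,x_k\in[-R,R]$ with $0\le k\le D$. Call a function of the configuration *elementary* if it has the form

$$\sum_{i_1,\dots,i_j\text{ distinct}}q_1(x_{i_1})\cdots q_j(x_{i_j}),\qquad 0\le j\le D,\quad q_l\in\mathcal Q,\quad\|q_l\|_\gamma\le1.\tag{3}$$

For $j=0$ this means the constant $1$.

For a finite linear combination $A$ of elementary functions, let $\|A\|$ be the infimum of the sum of the absolute coefficients. Then $|A|\le C\|A\|$. Sorting the terms of a product by coincidences of indices, and using $\|q_1q_2\|_\gamma\le C\|q_1\|_\gamma\|q_2\|_\gamma$, gives

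$$\|A_1A_2\|\le C\|A_1\|\|A_2\|.\tag{4}$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Put $\phi(x)=\chi(2x/\ell)$. For a polynomial $\Psi(t)=\sum_{r=1}^DA_rt^r$ with coefficients as above, define

$$\|\Psi\|=\sum_r\|A_r\|,\qquad V_k=E\Big(\sum_{i=1}^k\phi(x_i)\,|1-\Psi(x_i/\ell)|\Big)^2,$$

where the $x_i$ are independent and uniform on $[-R,R]$.

**Lemma 1** *Let $\mu=n\ell^mR$. Suppose that $\delta>0$ and $\Psi$, both depending on $n$, satisfy*

$$n\mu^D\to0,\qquad\delta(1+\|\Psi\|)=o(\ell^s),\qquad nR\delta^2\sum_{k=1}^D\mu^{k-1}V_k\to0.$$

*Then $\mathcal R_n\ge\delta/4$ for large $n$.*

Proof.

*(a) The submodels.* Partition $[0,1]^m$ into cubes of side $\ell$. The *core* of a cube is the concentric cube with half its volume. Let $\zeta_j$ be a rescaled smooth bump supported inside cube $j$ and equal to $1$ on its core.

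A *state* is a pair $\xi=(q,P)$, where $q\in\mathcal Q$ and $P$ is a polynomial of degree at most $D$ with $P(0)=0$. We require $\|q\|_\gamma$ and the sum of the absolute coefficients of $P$ to be at most a small constant $c_0$.

Given states $(q_j,P_j)$, let $(x,w)$ have density proportional to $1+q_j(x)$ on $[-2,2]\times\text{core}_j$, and zero elsewhere. Under hypothesis $\iota\in\{0,1\}$, let $\beta=(\iota\delta,0,\dots,0)'$ and

$$E(y|x,w)=\frac x4+\phi(x)\Big\{\frac{\iota\delta}4+\ell^s\sum_j\zeta_j(w)\big[P_j(x/\ell)-P_j(-\iota\delta/\ell)\big]\Big\}.\tag{5}$$

Continue (5) as a constant in $x$ beyond $\pm2$.

This function vanishes at $x=-\iota\delta$. Its second term has $s$-norm at most $C(c_0+\delta\ell^{-s})$, so its derivative in $x$ exceeds $1/8$ on $(-2,2)$. Assumptions 1–3 therefore hold for small $c_0$ and large $n$. A logistic error with scale $z/(2\operatorname{artanh}\eta)$ generates (5) and has median zero.

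For a configuration with responses $y_i$, put

$$\Phi(q)=\prod_i(1+q(x_i)),\qquad G(P)=\prod_i\Big(1+y_i\Big[\frac{x_i}4+\ell^s\phi(x_i)P(x_i/\ell)\Big]\Big).$$

On a core, the likelihood factors under the two hypotheses are

$$F_0(\xi)=\Phi(q)G(P),\qquad F_1(\xi)=\Phi(q)G(P+c_P),$$

where $c_P=\delta/(4\ell^s)-P(-\delta/\ell)$ satisfies $|c_P|\le\delta\ell^{-s}$.

*(b) Imitating the shift by a signed mixture.* Let $e_0,\dots,e_j$, $j\le D$, lie in the unit ball of a normed space. For a polynomial $F$ of degree at most $D$ on that space, $F(\sum_it_ie_i)$ is a polynomial in $t_0,\dots,t_j$. By Lagrange interpolation, the derivative $F^{(j)}(e_0)[e_1,\dots,e_j]$ is a fixed linear combination of its values on a fixed grid in $[0,c_0/(D+1)]^{j+1}$. The derivative thus equals $\int F\,d\sigma$, where $\sigma$ is finitely supported in the ball of radius $c_0$, has total variation at most $C$, and does not depend on $F$.

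The function (3) equals $\Phi^{(j)}(0)[q_1,\dots,q_j]$. Hence every $A$ is a signed mixture of the functions $\Phi(\tilde q)$, $\|\tilde q\|_\gamma\le c_0$, with total variation at most $C\|A\|$. Expanding the product also shows that $\|\Phi(q)\|\le C$.

Taylor's formula gives

$$\Phi(q)\{G(P+c_P\Psi)-G(P)\}=\sum_{j=1}^D\frac{c_P^j}{j!}\sum_{r_1,\dots,r_j}\big\{\Phi(q)A_{r_1}\cdots A_{r_j}\big\}\,G^{(j)}(P)[t^{r_1},\dots,t^{r_j}].$$

Represent both factors in each term as mixtures, using (4), and take product measures. The right side becomes $\int F_0\,d\sigma_\xi$ for a finitely supported signed measure $\sigma_\xi$ on states. This measure is the same for all configurations and responses. Its total variation is at most $C\delta\ell^{-s}\|\Psi\|\le1/2$.

Since $c_P\Psi$ has bounded coefficients, comparing $G(P+c_P)$ with $G(P+c_P\Psi)$ factor by factor yields

$$\Big|F_1(\xi)-F_0(\xi)-\int F_0\,d\sigma_\xi\Big|\le C\delta\sum_i\phi(x_i)|1-\Psi(x_i/\ell)|.\tag{6}$$

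*(c) Positive mixtures.* Let $\omega_0$ be the unit mass at $(0,0)$, and let $\omega_{j+1}=\int|\sigma_\xi|\,d\omega_j(\xi)$. Define

$$\nu_1=\sum_{j\ge0}\omega_j,\qquad\nu_0=\nu_1+\int\sigma_\xi\,d\nu_1(\xi).$$

Because $|\int\sigma_\xi\,d\nu_1|\le\nu_1-\omega_0$, we have $\nu_0\ge\omega_0$. Both measures are countably supported, with mass between $1$ and $3$.

Put $\bar F_\iota=\int F_\iota\,d\nu_\iota$. For $k\le D$ points, $|\bar F_1-\bar F_0|$ is at most twice the right side of (6), and $\bar F_0\ge2^{-k}$. For any number $k$ of points, $\bar F_\iota\le3\cdot4^k$.

*(d) Testing.* Observe a Poisson process in which the $x$-values in core $j$ have intensity $\frac12n\ell^m(1+q_j(x))$, with responses given by (5). Observations with $|x|>R$ have the same law under all states and both hypotheses. So do the positions of $w$ within cores.

The remaining observations in one core have density $e^{-\mu(1+\bar q)}F_\iota(\xi)$, where $\bar q$ is the average of $q$ on $[-R,R]$. The dominating measure on $k$ points is $\mu^k/k!$ times the uniform law.

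Draw the states independently from the prior proportional to $e^{\mu(1+\bar q)}\nu_\iota$. The mixture density is then proportional to $\bar F_\iota$. As $\bar F_0$ has mass at least one, normalization at most doubles the Hellinger distance. Summing over the $\ell^{-m}$ cores bounds the squared Hellinger distance between the hypotheses by

$$C\ell^{-m}\Big(\delta^2\sum_{k=1}^D\mu^kV_k+\mu^{D+1}\Big)\to0.$$

With probability tending to one the process has at least $n$ points. Given the states, $n$ of them chosen at random form a sample from the submodel. Any estimator therefore errs by at least $\delta/2$ with probability at least $1/2-o(1)$ in some submodel. ■

**Theorem 1** *Under Assumptions 1–3, for all $s>1$, $\gamma>0$ and $d\ge2$,*

$$\mathcal R_n\ge cn^{-\rho_0}\qquad\text{and}\qquad\mathcal R_n\ge n^{-\rho-o(1)}.$$

Proof.

*(a) The exponent $\rho_0$.* This is the standard two-point bound. Use (5) with all states zero, $\ell\asymp n^{-1/(2s+1)}$ and $\delta=c\ell^s$. The Kullback–Leibler divergence between the samples is at most $Cn\ell\delta^2$, which is small for small $c$.

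*(b) The exponent $\rho_1$, when $\rho_1<\rho_0$.* Take $h=n^{2\rho_1-1}$ and $R=\ell\asymp(h^2/n)^{1/(d+2)}$. By (1), $h^{1+\gamma}\ell^a\asymp n^{-\rho_1}$, while $h^s\le n^{-\rho_0}$. Hence $h/\ell\le n^{-c}$. It follows that $\mu\asymp(h/\ell)^2$ satisfies $n\mu^D\to0$ for large $D$. Let

$$\Psi(t)=t\sum_i\psi(x_i),\qquad\psi(x)=\frac\ell x\,\chi(x/\ell)\{1-\chi(x/h)\}.$$

Then $\|\Psi\|\le C\ell h^{-1-\gamma}$.

For a single point in the support of $\phi$, we have $1-\Psi(x_1/\ell)=\chi(x_1/h)$, so $V_1\le h/\ell$. For $k\ge2$, $V_k\le C(1+E\psi^2)\le C\ell/h$. Thus

$$nR\delta^2\sum_k\mu^{k-1}V_k\le Cnh\delta^2,$$

and Lemma 1 applies to every $\delta=o(n^{-\rho_1})$.

*(c) The exponent $\rho_2$, when $\rho_2<\rho_0$.* Here we interpolate at all the points. We construct $\Psi$ for any $n^{-1}\le h\le\ell\le R\le1$.

For $j\ge0$ put $\chi_j(x)=\chi(2^jx/R)-\chi(2^{j+1}x/R)$. This function is nonnegative and supported on $2^{-j-2}\le|x|/R\le2^{-j}$. For a subset $I\subset\{1,\dots,k\}$ and indices $\mathbf j=(j_i)_{i\in I}$, let

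$$W_{I,\mathbf j}=\prod_{i\in I}\chi_{j_i}(x_i)\prod_{i\notin I}\{1-\chi(x_i/R)\}.$$

These weights sum to one when no $x_i$ is zero. Define

$$\Psi(t)=\sum_{I,\mathbf j:\ 2^{\sum j_i}\le R/h}W_{I,\mathbf j}\Big\{1-\prod_{i\in I}\Big(1-\frac{\ell t}{x_i}\Big)\Big\}.$$

After expansion, each coefficient is a sum of $O(\log^Dn)$ multiples of functions of the form (3). Their factors are of three types:

- $\chi(\cdot/R)$, with norm at most $CR^{-\gamma}$;
- $\chi_j$, with norm at most $C(2^j/R)^\gamma$;
- $(\ell/x)\chi_j$, with norm at most $C(\ell/R)2^j(2^j/R)^\gamma$.

Each term has at least one factor of the third type. Therefore

$$\|\Psi\|\le C(\log n)^D\,\ell h^{-1-\gamma}R^{-(D-1)\gamma}.\tag{7}$$

If $\phi(x_i)\ne0$, every nonzero weight has $i\in I$, and the expression in braces equals one at $t=x_i/\ell$. So $1-\Psi(x_i/\ell)$ is the total weight omitted from the sum. It vanishes unless $\prod_{l\le k}|x_l/R|<h/R$. The distribution of a product of uniform variables gives

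$$V_k\le C(\log n)^Dh/R.\tag{8}$$

Now fix a small $\varepsilon>0$ and take

$$R=1,\quad\ell\asymp n^{-(1+\varepsilon)/m},\quad D>1/\varepsilon,\quad h=n^{2\rho_2-1},\quad\delta=n^{-\varepsilon}h^{1+\gamma}\ell^a.$$

As in (b), $\rho_2<\rho_0$ ensures $h\le\ell$ for small $\varepsilon$. We have $\mu\asymp n^{-\varepsilon}$ and $\delta\le Cn^{-\varepsilon}(nh)^{-1/2}$. By (7) and (8), Lemma 1 applies and gives $\mathcal R_n\ge cn^{-\rho_2-\varepsilon(1+a/m)}$. ■

**Remarks.** (i) To first order, a fixed linear combination of SMS estimators uses the score $n^{-1}\sum\tilde w_iy_i\bar K(z_i)$, where $\bar K$ is supported in $[-1,1]$ and integrates to one. No such score estimates zero at a uniform rate better than $n^{-(1+\gamma)/(3+2\gamma)}$.

To see this, take $\eta=z/4$ and $f=(1\pm q)/4$ on $[-2,2]$, with $q(z)=ch^{1+\gamma}\{1-\chi(z/h)\}/z$ and $h=n^{-1/(3+2\gamma)}$. If $\int\bar K(z)\chi(z/h)\,dz\le1/2$, the two means of the first coordinate differ by at least $ch^{1+\gamma}$. Otherwise $\int\bar K^2\ge c/h$, and the variance is at least $c/(nh)$. For $\gamma<s-1$, both $\rho$ and $\rho'$ exceed $(1+\gamma)/(3+2\gamma)$.

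(ii) If $d>2s+1$, the exponent $\rho$ is not attainable for very small $\gamma$. Put $\rho^\circ=(d+a)/(3d)$. In part (c), take instead

$$R=\ell\asymp n^{-(1+\varepsilon)/d},\quad D>1/\varepsilon,\quad h=n^{2\rho^\circ-1},\quad\delta=n^{-\varepsilon}h^{1+\gamma}\ell^{a+D\gamma}.$$

Lemma 1 bounds every attainable exponent by $\rho^\circ+O(\varepsilon+D\gamma)$. But the limits of $\rho_0,\rho_1,\rho_2$ as $\gamma\downarrow0$ all exceed $\rho^\circ$. Some restriction such as $\gamma\ge\gamma_0$ is therefore necessary for $\rho$ to be the minimax exponent.

## 3 Corrected score estimator and its convergence rate

Fix an integer $p\ge\max(s,\gamma)$. Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,2p$. Write $K_h=h^{-1}K(\cdot/h)$. Put

$$H=e^{\sqrt{\log n}},\qquad N=n/H,\qquad T=\lceil\log^2n\rceil,$$

and consider bandwidths

$$Hn^{-1/3}\le h\le n^{-1/(2p+1)}.\tag{9}$$

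Let $\ell$ now be the smallest power of $1/2$ with

$$\ell\ge H^3\max\{h,\ (h^2/n)^{1/(d+2)},\ n^{-1/m}\}.\tag{10}$$

Define $\lambda_*=(H/N)^{1/d}$ and $\bar\lambda=\max\{\ell,\ H^3n^{-1/(d-\kappa)}\}$. The number $\bar\lambda$ enters only the analysis. The step size $\alpha>0$ below is a small constant depending only on $d,p,L$.

We use the following fact. If $0\le\pi\le C$ on a unit cube and $\int\pi\ge c$, then the Gram matrix under $\pi$ of the monomials of degree at most $p$ has eigenvalues bounded away from zero. Indeed, by compactness, the Lebesgue measure of $\{|P|\le t\}$ tends to zero with $t$, uniformly over polynomials $P$ of norm one.

### 3.1 Preliminary estimator and trimming

Use a quarter of the sample to compute a maximum score estimator $b_0$ over $|b|\le1$. By Assumptions 1–3, the population score at $b$ is below its maximum by at least $c|b-\beta|^2$. The predictions at $b$ and $\beta$ disagree with probability at most $C|b-\beta|$.

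For a Vapnik–Chervonenkis class of sets, with probability at least $1-n^{-2}$, every set $A$ in the class satisfies

$$|P_nA-PA|\le C\{(PA\,\log n/n)^{1/2}+\log n/n\}$$

(Boucheron, Bousquet and Lugosi, 2005, Section 5.1). Apply this to the sets on which the difference of the two scores is $1$ or $-1$. It gives $|b_0-\beta|\le C(\log n/n)^{1/3}$. Thus the ball $\mathcal B$ of radius $n^{-1/3}\log n$ about $b_0$ contains $\beta$.

Call a dyadic cube $Q\subset[0,1]^m$ of side at least $\ell$ *sparse* if it holds a fraction less than $|Q|/4$ of this subsample. Call it *retained* if it is contained in no sparse cube. Since $n\ell^m\ge H^3$, Bernstein's inequality shows that, with probability at least $1-n^{-2}$, all retained cubes have probability at least $|Q|/8$ and all sparse cubes have probability at most $|Q|/2$.

Maximal sparse cubes are disjoint. The union $S$ of the retained cubes of side $\ell$ therefore has probability at least $1/2$. From now on we condition on this subsample and suppose that these events hold.

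### 3.2 Estimation of the slope

Fix $b\in\mathcal B$. Put $v=x+\tilde w'b$ and $e=\tilde w'(\beta-b)$, so that $z=v+e$ and $|e|\le h$. The conditional density of $v$ is $f(v+e|w)$.

An *average* will mean $N^{-1}$ times a sum over a fresh subsample of Poisson size with mean $N$. The average of a function $M$ has mean $EM$ and total variance $E|M|^2/N$.

Let $Q$ be a retained cube with side $\lambda$ and corner $w_Q$. Let $Z(v,w)$ be the vector of monomials of degree at most $p$ in $(v/\lambda,(w-w_Q)/\lambda)$. When working on $Q$, we identify a polynomial with its coefficients in this basis. Their Euclidean norm is equivalent to $\|\cdot\|_Q$, the sup norm on $[-2\lambda,2\lambda]\times Q$.

Define the bandwidths

$$R_k=\frac H{N\lambda^m}\,2^{-(d+2)k},\qquad k\ge0,$$

and let $k_Q$ be the first $k$ with $R_k\le\lambda$. Then $R_0\le1/H$ and $k_Q\le C\log n$. Moreover, $k_Q=0$ exactly when $\lambda\ge\lambda_*$. Put

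$$M_k=\lambda^{-d}1\{w\in Q\}\int_\lambda^{2\lambda}(ZZ')(t,w)\,K_{R_k}(v-t)\,dt\qquad(k<k_Q),$$

$$M_{k_Q}=\lambda^{-d}1\{w\in Q,\ \lambda\le v\le2\lambda\}\,(ZZ')(v,w).$$

Let $G_k=EM_k$. Thus $G_{k_Q}$ is a local Gram matrix, and the other $G_k$ replace the conditional density in it by kernel smooths.

From one subsample compute the averages $\hat G_k$ of $M_k$, and the average $\hat r$ of

$$\lambda^{-d}1\{w\in Q,\ \lambda\le v\le2\lambda\}\,Z\,y/v.$$

From further subsamples compute independent copies $\hat G_0^{(i)}$ of $\hat G_0$, and form

$$\hat A=\alpha\sum_{j=0}^{T-1}\prod_{i=1}^j\big(I-\alpha\hat G_0^{(i)}\big).$$

Let $Q^k$ be the dyadic cube of side $2^k\lambda$ containing $Q$. Working from large cubes to small ones, define the polynomial

$$\hat g_Q=\hat A\Big\{\hat r-\sum_{k=1}^{k_Q}(\hat G_k-\hat G_{k-1})\,\hat g_{Q^k}\Big\}.\tag{11}$$

Each side length uses its own subsamples. In (11), a noisier difference between bandwidths is paired with a coarser, less noisy estimate of the slope.

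For $1\le k\le k_Q$, the inequality $R_{k-1}>\lambda$ gives

$$2^k\lambda<2(\lambda^2H/N)^{1/(d+2)}<2\lambda_*.\tag{12}$$

Starting from side $\ell$, the recursion therefore involves only sides up to $\lambda^+$, the smallest power of $1/2$ that is at least $\max(\ell,\lambda_*)$.

**Lemma 2** *For every retained cube of side $\ell$ and all large $n$,*

$$\|E\hat g_Q-g\|_Q\le C\Big(\bar\lambda^a+\frac{|b-\beta|}\ell\Big),\qquad E\|\hat g_Q-E\hat g_Q\|_Q^2\le\frac C{N\ell^{d+2}}.$$

Proof.

*(a) The ingredients.* Consider a retained cube of side $\lambda\in[\ell,\lambda^+]$. Write $\|\cdot\|_{L^2}$ for root mean square, using the operator norm for matrices. Put $\sigma(\lambda)=(N\lambda^{d+2})^{-1/2}$.

Assumption 2 and the vanishing moments of $K$ give the first bound below. The sizes and supports of the $M_k$ give the second:

$$|G_k-G_{k_Q}|\le CR_k^\gamma,\qquad\|\hat G_k-G_k\|_{L^2}^2\le\frac C{N\lambda^m\max(R_k,\lambda)}\le\frac{C\,2^{(d+2)k}}H.\tag{13}$$

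Since $Q$ is retained, the symmetric matrices $G_{k_Q}$ and $G_0$ have eigenvalues in $[c,C]$. Hence $\|I-\alpha\hat G_0\|_{L^2}\le1-c$. Using independence, and telescoping each product, we obtain

$$\|\hat A\|_{L^2}\le C,\qquad\|\hat A-E\hat A\|_{L^2}\le C\|\hat G_0-G_0\|_{L^2},\qquad E\hat A=G_0^{-1}+O(e^{-cT}).\tag{14}$$

For $\lambda\le v\le2\lambda$,

$$E(y/v\mid v,w)=\eta(v+e,w)/v=g(v,w)+O(|e|/\lambda).$$

Let $P_Q$ be a Taylor polynomial of $g$, with $\|P_Q-g\|_Q\le C\lambda^a$. Then $r=E\hat r$ satisfies

$$|r-G_{k_Q}P_Q|\le C(\lambda^a+|b-\beta|/\ell),\qquad|r|\le C,\qquad\|\hat r-r\|_{L^2}\le C\sigma(\lambda).\tag{15}$$

*(b) Variance.* If $k_Q=0$, then $\hat g_Q=\hat A\hat r$, and (13)–(15) bound its standard deviation by $C\sigma(\lambda)$. This settles the case $\ell\ge\lambda_*$.

Otherwise all relevant sides are below $2\lambda_*$, so $\sigma(\lambda)\ge1$. Let $Y(\lambda)$ be the largest value of $(E\|\hat g_Q\|_Q^2)^{1/2}$ over retained cubes of side $\lambda$. The three factors in each term of the sum in (11) are independent, and $\|\cdot\|_Q\le\|\cdot\|_{Q^k}$. Since $\sigma(2^k\lambda)=2^{-(d+2)k/2}\sigma(\lambda)$, Minkowski's inequality gives

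$$\frac{Y(\lambda)}{\sigma(\lambda)}\le C+C(H^{-\gamma}+H^{-1/2})\sum_{k=1}^{k_Q}\frac{Y(2^k\lambda)}{\sigma(2^k\lambda)}.$$

The coefficients in the sum total $o(1)$. Downward induction yields $Y(\lambda)\le C\sigma(\lambda)$.

*(c) Bias.* Take expectations in (11) and use (14). Up to an error smaller than every power of $1/n$,

$$E\hat g_Q-P_Q=G_0^{-1}\Big\{r-G_{k_Q}P_Q-\sum_{k=1}^{k_Q}(G_k-G_{k-1})(E\hat g_{Q^k}-P_Q)\Big\}.$$

Let $B(\lambda)$ be the largest value of $\|E\hat g_Q-g\|_Q$ at side $\lambda$. Put $\lambda'=\max(\lambda,\bar\lambda)$ and $\tau(\lambda)=\lambda'^a+|b-\beta|/\ell$. By (13) and (15),

$$B(\lambda)\le C\tau(\lambda)+C\sum_{k=1}^{k_Q}R_k^\gamma B(2^k\lambda).\tag{16}$$

Suppose $k_Q\ge1$. The sequence $R_k^\gamma(2^k\lambda)^a$ is geometric in $k$, so its maximum is at $k=0$ or $k=k_Q$. At $k=0$ it is at most $H^{-\gamma}\lambda^a$. At $k=k_Q$, use (12), $\gamma\ge\kappa a/(d+2)$ and $\lambda'^{\,d-\kappa}\ge H^3/n$ to bound it by

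$$C\lambda^\gamma(\lambda^2H/N)^{a/(d+2)}\le C(\lambda'^{\,\kappa+2}H^2/n)^{a/(d+2)}\le CH^{-a/(d+2)}\lambda'^a.$$

As $\tau(2^k\lambda)\le\tau(\lambda)+(2^k\lambda)^a$ and $k_Q\le C\log n$, it follows that

$$\sum_{k=1}^{k_Q}R_k^\gamma\,\tau(2^k\lambda)=o(1)\,\tau(\lambda),$$

uniformly in $\lambda$. Downward induction in (16) gives $B(\lambda)\le C\tau(\lambda)$. ■

### 3.3 The estimator

On $S$, let $\hat g$ equal $\hat g_Q$ on each cube $Q$ of side $\ell$. Start at $b=b_0$. For $t=T,T-1,\dots,1$:

1. Compute $\hat g$ at the current $b$ from fresh subsamples.
2. From $n_t=\lfloor n/(4t^2)\rfloor$ further observations, compute the corrected score
$$U=\frac1{n_t}\sum_i1\{w_i\in S\}\,\tilde w_i\,K_h(v_i)\,\{y_i-v_i\hat g(v_i,w_i)\}.$$
3. Replace $b$ by the projection of $b+\alpha U$ onto $\mathcal B$.

Call the final value $\hat\beta_h$.

The scores use fewer than $n/2$ observations. The Poisson subsamples have expected total size $O(N\log^5n)=o(n)$. If their total exceeds $n/4$, set $\hat\beta_h=b_0$. This has probability below $n^{-2}$, so the analysis may assume an unlimited supply of observations.

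**Theorem 2** *Under Assumptions 1–3 with $1<s\le p$ and $0<\gamma\le p$, uniformly in $h$ satisfying (9),*

$$\sup_{\mathcal P(s,\gamma)}\big(E|\hat\beta_h-\beta|^2\big)^{1/2}\le C\big\{(nh)^{-1/2}+h^s+h^{1+\gamma}\bar\lambda^a\big\}\tag{17}$$

*for large $n$. Consequently:*

*(a) If $\gamma>\gamma^*$, then $\mathcal R_n\asymp n^{-s/(2s+1)}$.*

*(b) If $\gamma<\gamma^*$, then $\mathcal R_n\ge n^{-s/(2s+1)+c}$ for some $c>0$ and all large $n$.*

*(c) If $\gamma\ge\gamma_0$, then $\mathcal R_n=n^{-\rho+o(1)}$.*

Proof. Consider one step, conditionally on the current $b$.

*Mean of the score.* Let $P_w$ be the Taylor polynomial of $g(\cdot,w)$ at zero, and put $\Delta_w=P_w-E\hat g(\cdot,w)$. Then

$$\eta(v+e,w)-vE\hat g(v,w)=\{\eta(v+e,w)-\eta(v,w)\}+v\{g(v,w)-P_w(v)\}+v\Delta_w(v).$$

For $|v|\le h$, the first term is $e\{g(0,w)+o(1)\}$ and the second is $O(h^s)$.

For the third term, expand $f(v+e|w)$ about $v=0$. Its Taylor polynomial times $v\Delta_w(v)$ has degree at most $2p$ and no constant term, so it integrates to zero against $K_h$. The remainder of the density is $O(h^\gamma)$. By Lemma 2, the third term therefore contributes at most

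$$Ch^{1+\gamma}(\bar\lambda^a+|b-\beta|/\ell).$$

Since $h/\ell\to0$,

$$EU=J(\beta-b)+o(|\beta-b|)+O(h^s+h^{1+\gamma}\bar\lambda^a),$$

where $J=E[1\{w\in S\}\tilde w\tilde w'g(0,w)f(0|w)]$. Because $P(w\in S)\ge1/2$, the eigenvalues of $J$ lie in $[c,dL^2]$.

*Variance of the score.* By (10), $h^2/(N\ell^{d+2})\le1$. Lemma 2 then bounds the expected variance of $U$ given $\hat g$ by $C/(n_th)$.

The conditional mean $E(U|\hat g)$ is a sum over the cubes of side $\lambda^+$. Its terms are independent, because they use disjoint parts of Poisson samples. Each has standard deviation at most $C(\lambda^+)^mh\,(N\ell^{d+2})^{-1/2}$. The variance of the sum is therefore at most

$$C(\lambda^+)^mh^2/(N\ell^{d+2}).$$

If $\lambda^+=\ell$, this equals $Ch^2/(N\ell^3)\le C/(nh)$. Otherwise $\ell<\lambda_*$ and $\lambda^+<2\lambda_*$, and it is at most

$$C\lambda_*^m=CH^2/(n\lambda_*)\le C/(nh).$$

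Thus $U$ has total variance at most $Ct^2/(nh)$.

*Iteration.* Projection onto $\mathcal B$ does not increase the distance to $\beta$, and $|I-\alpha J|\le1-c$. Step $t$ therefore multiplies the root mean squared error by at most $1-c/2$ and adds at most

$$C\{t(nh)^{-1/2}+h^s+h^{1+\gamma}\bar\lambda^a\}.$$

It is followed by $t-1$ further steps. Since $\sum_tt(1-c/2)^{t-1}<\infty$ and $(1-c/2)^T=o(1/n)$, we obtain (17). The excluded events add $O(1/n)$, as the estimator is bounded.

*Consequences.* We have

$$\bar\lambda\le2H^3\max\{h,\ (h^2/n)^{1/(d+2)},\ n^{-1/(d-\kappa)}\}.$$

Since $1/3<\rho'\le\rho_0$, the bandwidth $h=n^{2\rho'-1}$ satisfies (9). By (1), the bound (17) is then $n^{-\rho'+o(1)}$. With (2) and Theorem 1, this proves (c).

If $\gamma>\gamma^*$, then $\rho_1$ and $\rho_2$ exceed $\rho_0$, and so does $\rho_3$ by (2). At $h=n^{-1/(2s+1)}$, the last term in (17) is then $o(h^s)$. With Theorem 1, this proves (a). Part (b) follows from Theorem 1 and $\rho<\rho_0$. ■

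## 4 Unknown smoothness and performance

The estimators $\hat\beta_h$ do not involve $s$ or $\gamma$. Only the bandwidth remains to be chosen, and the method of Lepski (1990) applies.

Split the sample into $T$ parts of size $\lfloor n/T\rfloor$. Consider the powers $h$ of $1/2$ that satisfy (9) at this sample size. For each, let $\bar b_h$ be the coordinatewise median of the $T$ estimators $\hat\beta_h$. Put $\epsilon(h)=H^{4p}(nh)^{-1/2}$, and let $\hat h$ be the largest grid value $h$ such that

$$|\bar b_h-\bar b_{h'}|\le2\epsilon(h')\quad\text{for all grid values }h'\le h.$$

The estimator $\hat\beta=\bar b_{\hat h}$ depends only on $d$, $p$ and $L$.

**Theorem 3** *For every $1<s\le p$ and $0<\gamma\le p$,*

$$\sup_{\mathcal P(s,\gamma)}\big(E|\hat\beta-\beta|^2\big)^{1/2}\le n^{-\rho'+o(1)}.$$

*If $\gamma\ge\gamma_0$, this is the minimax rate up to a factor $n^{o(1)}$. If $\gamma<\gamma_0$, no estimator improves the exponent $\rho'$ by more than $(s-1)/(3d(d-1))$.*

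Proof. Let $h^\circ$ be the largest grid value not exceeding $n^{2\rho'-1}$. The terms in (1) increase with $h$. For $h\le h^\circ$, (17) therefore bounds the root mean squared error on each part by

$$C(TH^3)^p(nh)^{-1/2}=o(\epsilon(h)).$$

By the inequalities of Chebyshev and Hoeffding, $|\bar b_h-\beta|\le\epsilon(h)$ for all these $h$, except with probability $O(e^{-cT}\log n)$.

On that event $\hat h\ge h^\circ$, and hence

$$|\hat\beta-\beta|\le3\epsilon(h^\circ)=n^{-\rho'+o(1)}.$$

The exceptional event is negligible because $\hat\beta$ is bounded. The remaining assertions follow from Theorem 1, (2) and $\rho-\rho'\le\rho_2-\rho_3$. ■

**Example.** Let $s=2$, for which SMS theory asks for a differentiable conditional density. The table gives the critical smoothness and the minimax exponent at $\gamma=0.2$. At this $\gamma$, the exponent of a fixed linear combination of smoothed scores is at most $0.353$.

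| $d$ | $\gamma^*$ | $\gamma_0$ | Minimax exponent at $\gamma=0.2$ |
|---|---|---|---|
| 2–5 | 0 | 0 | .400 |
| 6 | 1/8 | 1/20 | .400 |
| 7 | 2/9 | 4/45 | .399 |
| 8 | 3/10 | 1/10 | .395 |
| 10 | 4/9 | 1/12 | .386 |
| 20 | 14/19 | 1/22 | .368 |

The exact exponent for $0<\gamma<\gamma_0$ remains open. This interval lies strictly below $\gamma^*$, so it does not affect the critical value. The estimator uses extensive sample splitting to establish rates, and we make no claim about its finite sample performance.
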